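# Reversible yet non-Gaussian: detailed balance in random coefficient autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled velocity of a particle in a rapidly varying medium is described by a first-order autoregressive process with independent, identically distributed random coefficients. Such a process is typically non-Gaussian. We ask when it can nevertheless obey detailed balance. For a regression coefficient that takes values in $[0,1]$ and is independent of the noise we give the complete answer, without assuming moments or densities: apart from trivial cases there are exactly four reversible families. If in addition the noise is conditionally Gaussian, as in the Langevin equation, then exactly two non-Gaussian processes remain, up to scale. Their velocity densities are proportional to $v/\sinh v$ and $(v/\sinh v)^2$, so both have exponential tails. When coefficient and noise are dependent, reversibility still excludes tails heavier than exponential, provided the coefficient lies strictly between 0 and 1 with positive probability.

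## 1. Introduction

The velocity of a Brownian particle in thermal equilibrium has two basic properties. Its probability density function (PDF) is Gaussian, and its fluctuations obey detailed balance [1], so that a record has the same statistics when read forwards or backwards. For a stationary Markov sequence $V_k$ the second property, also called time reversibility, is the equality in distribution

$$
(V_0,V_1)\overset{d}{=}(V_1,V_0). \tag{1}
$$

In soft and biological matter Gaussianity often fails even though the mean-squared displacement (MSD) grows linearly [2]. This is commonly modelled by making the parameters of the medium random [3–5]. Ślęzak, Burnecki and Metzler [6] showed that a Langevin equation with random damping and diffusivity, observed at equal time steps, is exactly a random coefficient autoregressive (rcAR) process,

$$
V_k=\Phi_kV_{k-1}+Z_k,\qquad 0\le\Phi_k\le1. \tag{2}
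$$

For a medium with short memory they take the pairs $(\Phi_k,Z_k)$ to be independent and identically distributed (i.i.d.). The covariance then decays as in a homogeneous medium, while the PDF is in general non-Gaussian. Neither fact tells us whether detailed balance is lost together with Gaussianity.

Two classical results suggest that it is. Physically, a non-Gaussian velocity in this model requires a fluctuating temperature. In time series analysis, a theorem of Weiss [7] says that for a constant coefficient in $(0,1)$ only the Gaussian autoregression is reversible. There is a well-known reversible process with a random coefficient, the beta-gamma process [8], but it is positive and cannot describe a velocity.

Here we determine all reversible short memory processes (2) in which $\Phi_k$ and $Z_k$ are independent. Besides trivial cases and the two families just named, there is one family with a uniform coefficient and, up to scale, one isolated process with a $\mathrm{Beta}(1,2)$ coefficient. Within this class, a reversible non-Gaussian velocity driven by conditionally Gaussian noise must have exponential tails.

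Section 2 reviews the physical model and earlier work. In section 3 we state the classification and check that the listed processes are reversible. Section 4 proves that there are no others. Dependent coefficients and observable consequences are treated in section 5, and section 6 discusses the limits of the results. An algebraic calculation is deferred to the appendix.

## 2. Detailed balance in physical and autoregressive models

### 2.1. Langevin dynamics in a fluctuating medium

The starting point of [6] is the equation

$$
\mathrm dV(t)=-\Lambda(t)V(t)\,\mathrm dt+\sqrt{D(t)}\,\mathrm dB(t),
$$

in which the non-negative damping $\Lambda$ and diffusivity $D$ are independent of the Brownian motion. Integration over the $k$th sampling interval, of length $\Delta t$, gives (2) with $\Phi_k=\exp(-\int\Lambda\,\mathrm dt)$ and

$$
Z_k=\Theta_kW_k. \tag{3}
$$

Here $\Theta_k\ge0$ is a functional of $\Lambda$ and $D$, and the $W_k$ are i.i.d. standard Gaussian variables independent of all the $\Phi_j$ and $\Theta_j$. We call noise of the form (3) conditionally Gaussian. Given the medium, the stationary velocity is centred Gaussian with a variance $S_k^2$ that satisfies

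$$
S_k^2=\Phi_k^2S_{k-1}^2+\Theta_k^2. \tag{4}
$$

With mass and Boltzmann constant set to one, the fluctuation-dissipation relation $D=2T\Lambda$ at a fixed temperature $T$ becomes

$$
\Theta_k^2=T(1-\Phi_k^2). \tag{5}
$$

In that case $S_k^2=T$. The velocity PDF is Gaussian, and (1) holds because $(V_0,V_1)$ is a mixture of exchangeable Gaussian pairs. The different effects of friction and temperature fluctuations on the stationary PDF are studied for a related model in [9].

Reversing time also changes the sign of a velocity. Under (3) this makes no difference, since $V$ and $-V$ have the same law as processes.

### 2.2. Reversible time series

Weiss's theorem has been extended to more general linear processes, including multivariate ones [10, 11]. Reversible integer-valued Markov processes with infinitely divisible joint laws have also been classified [12]. For the random coefficient model with independent coefficient and noise, which is the setting of Nicholls and Quinn [13], we know of examples but of no classification.

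Several objects in our answer have appeared before. The beta-gamma process is due to Lewis, McKenzie and Hugus [8]; see also [14]. The two-point law of our third family is one of Eagleson's laws with random elements in common [15], and it occurs as a reversible Gibbs sampler in section 5.6 of [16]. The random variances that we obtain are the sums of gamma variables studied by Biane, Pitman and Yor [17, 18]. In particular, Proposition 2(i) of [17] is the stationarity equation (4) for our fourth process, although we have not found the reversibility of that process in the literature. Our main contribution is the proof that the list is complete.

The proof uses the orthogonal polynomial method for bivariate laws, familiar from [15, 16], and the following theorem of Lukacs [19].

*If $X$ and $Z$ are independent, positive and non-degenerate, and $X+Z$ is independent of $X/(X+Z)$, then $X$ and $Z$ are gamma distributed with a common scale.*

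In this situation $X/(X+Z)$ has a beta distribution.

## 3. Reversible short memory rcAR(1) processes

We write $\Phi$, $Z$ and $V$ for generic terms of the sequences, and make the following assumption throughout.

**(A)** The pairs $(\Phi_k,Z_k)$ are i.i.d., with $0\le\Phi\le1$ and $0<\mathbb E[\Phi]<1$. The sequence $V_k$ is a stationary solution of (2), its marginal law is not a point mass, and $(\Phi_k,Z_k)$ is independent of $(V_j)_{j<k}$.

The excluded cases $\Phi\equiv0$ and $\Phi\equiv1$ give i.i.d. and constant sequences, which are trivially reversible. Since $\Phi_1\cdots\Phi_k\to0$, the law of $(\Phi,Z)$ determines the stationary law. We put

$$
\psi(s)=\mathbb E[\mathrm e^{sV}],\qquad g(s)=\mathbb E[\mathrm e^{sZ}].
$$

Let $L$ be a logistic variable and, for $|\vartheta|<\pi/2$, let $H_\vartheta$ be a tilted hyperbolic secant variable. Their PDFs are

$$
p_L(z)=\frac{\pi}{4\cosh^2(\pi z/2)},\qquad p_{H_\vartheta}(z)=\frac{\mathrm e^{\vartheta z}\cos\vartheta}{2\cosh(\pi z/2)},
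$$

and their moment generating functions are $s/\sin s$ and $\cos\vartheta/\cos(s+\vartheta)$. Summands below are independent, and a prime marks an independent copy.

**Theorem 1.** *Assume (A), and let $\Phi$ and $Z$ be independent. The process is reversible if and only if, for some real $\sigma\ne0$, one of the following cases holds.*

| Case | $\Phi$ | $Z/\sigma$ | $V/\sigma$ |
|---|---|---|---|
| (i) | constant | Gaussian | Gaussian |
| (ii) | $\mathrm{Beta}(p,q)$, $p,q>0$ | $\mathrm{Gamma}(q)$ | $\mathrm{Gamma}(p+q)$ |
| (iii) | uniform on $(0,1)$ | $L+H_\vartheta$ | PDF $\propto v\,\mathrm e^{\vartheta v}/\sinh(\pi v/2)$ |
| (iv) | $\mathrm{Beta}(1,2)$ | $L+L'$ | PDF $\propto v^2/\sinh^2(\pi v/2)$ |

We first prove sufficiency. In each case we give $V_0$ the listed law and show that $(V_0,V_1)$ is exchangeable, which also proves stationarity. Case (i) is classical. In case (ii) with $\sigma=1$, the variables $\Phi_1V_0$, $(1-\Phi_1)V_0$ and $Z_1$ are independent gamma variables with shapes $p$, $q$ and $q$. Interchanging the last two interchanges $V_0$ and $V_1$.

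In case (iii) with $\sigma=1$, the listed PDF is that of $H_\vartheta+H'_\vartheta$, so $\psi(s)=\cos^2\vartheta/\cos^2(s+\vartheta)$. For small $r$ and $s$,

$$
\mathbb E[\mathrm e^{rV_0+sV_1}]=g(s)\int_0^1\psi(r+us)\,\mathrm du=\frac{\cos^3\vartheta}{\cos(r+\vartheta)\cos(s+\vartheta)\cos(r+s+\vartheta)},
$$

which is symmetric in $r$ and $s$.

In case (iv) take $\sigma=\pi/2$. The noise PDF is the convolution square of $\frac12\cosh^{-2}z$, namely

$$
\frac{z\coth z-1}{\sinh^2z}=\tfrac12F''(z),\qquad F(z)=z\coth z.
$$

By Taylor's formula, the transition density from $v$ to $w$ is

$$
\int_0^1(1-u)F''(w-uv)\,\mathrm du=\frac{F(w-v)-F(w)+vF'(w)}{v^2}.
$$

The numerator equals $(w-v)[\coth(w-v)-\coth w]-vw/\sinh^2w$. Multiplying by $p_V(v)=3v^2/(\pi^2\sinh^2v)$ gives the joint PDF

$$
\frac3{\pi^2}\left[\frac{w-v}{\sinh v\,\sinh w\,\sinh(w-v)}-\frac{vw}{\sinh^2v\,\sinh^2w}\right],
$$

which is again symmetric. Necessity is proved in section 4.

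For the noise that arises from the Langevin equation the list becomes shorter.

**Corollary.** *Assume (A) and (3), with $\Phi$ and $\Theta$ independent. The process is reversible if and only if either $\Phi$ and $\Theta$ are both constant or, for some $q\in\{1,2\}$ and $\ell>0$,*

$$
\Phi\sim\mathrm{Beta}(1,q),\qquad \Theta^2\overset d=2\ell^2\sum_{j=1}^\infty\frac{G_j}{j^2}, \tag{6}
$$

*where the $G_j$ are i.i.d. $\mathrm{Gamma}(q)$ variables. In the latter case*

$$
p_V(v)\propto\left(\frac{v}{\sinh(v/(q\ell))}\right)^q, \tag{7}
$$

*with tails proportional to $|v|^q\mathrm e^{-|v|/\ell}$.*

Indeed, the noise is symmetric, which excludes (ii) and forces $\vartheta=0$ in (iii). Moreover $L+H_0\overset d=2L$. The two non-Gaussian cases therefore have

$$
\mathbb E[\mathrm e^{s^2\Theta^2/2}]=g(s)=\left(\frac{\pi\ell s}{\sin\pi\ell s}\right)^q=\prod_{j=1}^\infty\left(1-\frac{\ell^2s^2}{j^2}\right)^{-q},
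$$

with $|\sigma|=q\pi\ell/2$. This is equivalent to (6), and (7) is read from the table.

## 4. Completeness of the list

### 4.1. Exponential moments

We first dispose of pure resetting. Suppose that the process is reversible and that $\Phi$ is independent of $Z$ and takes only the values 0 and 1. Let $m=\mathbb E[\Phi]$ and let $\chi$ be the characteristic function of $V$. Near the origin $Z$ has characteristic function $\chi/(m\chi+1-m)$, so

$$
\mathbb E[\mathrm e^{\mathrm irV_0+\mathrm isV_1}]=\chi(s)\,\frac{m\chi(r+s)+(1-m)\chi(r)}{m\chi(s)+1-m}.
$$

After clearing denominators, symmetry in $r$ and $s$ becomes

$$
[\chi(s)-\chi(r)]\,[\chi(r+s)-\chi(r)\chi(s)]=0.
$$

Fix a small $s$ with $0<|\chi(s)|<1$. For all sufficiently small $r$ the first factor is non-zero at both $(r,s)$ and $(-r,r+s)$. Hence $\chi(s)=\chi(-r)\chi(r+s)=|\chi(r)|^2\chi(s)$. Thus $|\chi|=1$ near zero and $V$ is degenerate, contrary to (A).

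In proving Theorem 1 we may therefore assume

$$
\mathbb P(0<\Phi<1)>0. \tag{8}
$$

The next step does not require $\Phi$ and $Z$ to be independent. A large velocity has a fixed chance of losing a finite fraction of its value in one step. By reversibility it has the same chance of having arisen from two large independent contributions, and this limits its tail.

**Lemma 1.** *Under (A), (1) and (8), the set $\{s:\psi(s)<\infty\}$ is an open interval containing zero.*

*Proof.* By reflection it suffices to show that $\psi(r)<\infty$ with $r\ge0$ implies $\psi(r+\varepsilon)<\infty$ for some $\varepsilon>0$. We may assume $\mathbb P(V\ge0)>0$.

Choose $\eta>0$ with $\mathbb P(\eta<\Phi<1-\eta)>0$. By (1), the law of $V_0$ given $V_1=v$ is that of $\Phi v+Z$. Since $\Phi+Z/v\to\Phi$ as $v\to\infty$, there are $c_0,K_0>0$ such that

$$
\mathbb P\big(\eta V_1<V_0<(1-\eta)V_1\,\big|\,V_1=v\big)\ge c_0,\qquad v\ge K_0.
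$$

For $K\ge K_0$ and $N\ge0$ put

$$
f(v)=\mathrm e^{rv+\varepsilon\min(v,N)},\qquad I(N)=\mathbb E[f(V);\,V>K]<\infty.
$$

On the positive half-line $f$ is non-decreasing and $f(v+z)\le f(v)f(z)$.

If $V_1>K/\eta$ and $\eta V_1<V_0<(1-\eta)V_1$, then $V_0>K$ and $Z_1\ge V_1-V_0>K$. The independence of $V_0$ and $Z_1$ therefore gives

$$
c_0\,\mathbb E[f(V);\,V>K/\eta]\le I(N)\,\mathbb E[f(Z);\,Z>K]\le\frac{I(N)^2}{\mathbb P(V\ge0)}.
$$

The last inequality holds because $V_1\ge Z_1$ on $\{V_0\ge0\}$. Consequently

$$
I(N)\le b+\frac{I(N)^2}{c_1},\qquad c_1=c_0\,\mathbb P(V\ge0),\qquad b=\mathrm e^{\varepsilon K/\eta}\,\mathbb E[\mathrm e^{rV};\,V>K].
$$

Choose first $K$ and then $\varepsilon$ so that $b<c_1/4$. The inequality then excludes the value $I(N)=c_1/2$. As $I$ is continuous and $I(0)\le b$, we have $I(N)<c_1/2$ for all $N$. Monotone convergence as $N\to\infty$ completes the proof. ∎

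Suppose in addition that $V$ is unbounded above. Let $R=\sup\{s:\psi(s)<\infty\}\in(0,\infty]$, and for $0<s<R$ define the tilted measure

$$
\mathrm d\mathbb P_s=\frac{\mathrm e^{sV_1}}{\psi(s)}\,\mathrm d\mathbb P.
$$

As $s\uparrow R$ we have $V_1\to\infty$ in $\mathbb P_s$-probability. To see this, fix $K>0$. If $R<\infty$, Lemma 1 gives $\psi(s)\to\infty$, and $\mathbb P_s(V_1\le K)\le\mathrm e^{RK}/\psi(s)$. If $R=\infty$, then $\mathbb P_s(V_1\le K)\le\mathrm e^{-s}/\mathbb P(V>K+1)$.

Tilting does not change the law of $V_0$ given $V_1$. Hence the ratio $U=V_0/V_1$, set to zero when $V_1=0$, satisfies

$$
\mathbb E_s[w(U)\mid V_1]\to\mathbb E[w(\Phi)]\quad\text{in }\mathbb P_s\text{-probability} \tag{9}
$$

for every bounded continuous $w$. So $U$ is asymptotically independent of $V_1$ and has the original law of $\Phi$.

### 4.2. The law of the coefficient

**Lemma 2.** *Assume (A), (1) and (8), and let $\Phi$ and $Z$ be independent. Then $\Phi$ is constant or beta distributed.*

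*Proof.* Let $\phi>0$ be the largest point of the support of $\Phi$.

*The velocity is unbounded.* Otherwise $Z$ is bounded too, and after a reflection the largest point $v_+$ of the support of $V$ is positive. The support of $(V_0,V_1)$ consists of the points $(v,uv+z)$, with $v$, $u$ and $z$ in the supports of $V$, $\Phi$ and $Z$. The second coordinate attains its maximum $v_+$ only when $v=v_+$. By (1), it follows that $uv_++z=v_+$ for all such $u$ and $z$. Then $\Phi$ and $Z$ are constant and $V$ is degenerate, a contradiction. Reflecting if necessary, we take $V$ unbounded above.

*The tilted process.* The weight $\mathrm e^{s\Phi_1V_0}\mathrm e^{sZ_1}$ factorises, so $X=\phi V_0$ and $Z_1$ remain independent under $\mathbb P_s$. For $v>0$,

$$
\mathbb P_s(\Phi_1<\phi-2\varepsilon\mid V_0=v)\le\frac{\mathrm e^{-\varepsilon sv}}{\mathbb P(\Phi>\phi-\varepsilon)}.
$$

On $\{U>\varepsilon\}$ we have $V_0\to\infty$, and therefore $\Phi_1\to\phi$ in probability. By (9), $U$ is tight and $\mathbb P_s(U<-\varepsilon)\to0$. Since $\varepsilon$ is arbitrary, $(\phi-\Phi_1)U\to0$ in probability. Thus

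$$
\frac X{V_1}=\phi U,\qquad \frac{Z_1}{V_1}=1-\phi U+o(1) \tag{10}
$$

in $\mathbb P_s$-probability.

*A common scale.* By (8)–(10) there are an integer $J$ and a constant $c_2>0$ such that, for $s$ near $R$,

$$
\mathbb P_s\big(X>0,\ Z_1>0,\ |\ln X-\ln Z_1|\le J\big)\ge c_2.
$$

For integer $j$ put

$$
a_j=\mathbb P_s(\mathrm e^{j-J}\le X<\mathrm e^{j+J+1}),\qquad b_j=\mathbb P_s(\mathrm e^j\le Z_1<\mathrm e^{j+1}).
$$

Then $\sum_ja_jb_j\ge c_2$ and $\sum_j(a_j+b_j)\le2J+2$. Since $a_jb_j\le(a_j+b_j)\min(a_j,b_j)$, some $j=j(s)$ has $\min(a_j,b_j)\ge c_2/(2J+2)$.

Along a sequence $s\uparrow R$, the vector $(\mathrm e^{-j}X,\mathrm e^{-j}Z_1,\mathrm e^{-j}V_1,\phi U)$ converges in law in the compact space $[-\infty,\infty]^4$. Call the limit $(\bar X,\bar Z,\bar V,\bar U)$. The variables $\bar X$ and $\bar Z$ are independent. By (9), so are $\bar V\ge0$ and $\bar U\overset d=\phi\Phi$. By (10),

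$$
\bar X=\bar U\bar V,\qquad\bar Z=(1-\bar U)\bar V\qquad\text{on }\{\bar V<\infty\},
$$

while $\max(\bar X,\bar Z)=\infty$ on $\{\bar V=\infty\}$.

*Identification of the limit.* By the choice of $j$, the event

$$
\mathcal E=\{0<\bar X<\infty,\ 0<\bar Z<\infty\}=\{0<\bar V<\infty,\ 0<\bar U<1\}
$$

has positive probability. It is a product event in both pairs of variables, so conditioning on it preserves both independence relations. If $\bar X$ or $\bar Z$ is constant on $\mathcal E$, then $\bar U$ is there both a function of $\bar V$ and independent of it, hence constant. Otherwise Lukacs's theorem applies. The law of $\bar U$ given $0<\bar U<1$ is therefore degenerate or beta.

It remains to exclude atoms at the endpoints. If $\bar U$ had an atom at zero, the event

$$
\{0<\bar V<\infty,\ \bar U=0\}=\{\bar X=0,\ 0<\bar Z<\infty\}
$$

would have positive probability, with $\bar V=\bar Z$ on it. Then $\bar V$ and $\bar Z$, each conditioned to lie in $(0,\infty)$, would have the same law. These are also their laws given $\mathcal E$, where $\bar V>\bar Z$, which is impossible. An atom at one is excluded in the same way, using $\bar X$.

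Thus $\phi\Phi$ is constant or beta distributed. In the second case its essential supremum $\phi^2$ equals one, so $\Phi$ itself is beta distributed. ∎

### 4.3. The law of the noise

By Lemma 1 and stationarity,

$$
g(s)=\frac{\psi(s)}{\mathbb E[\psi(\Phi s)]}=\sum_{k\ge0}g_ks^k \tag{11}
$$

near zero, and the law of $V$ is determined by its moments.

If $\Phi=\phi$ is constant, put $\kappa=\ln\psi$. Then $\ln g(s)+\kappa(r+\phi s)$ is symmetric in $r$ and $s$. Its mixed derivative at $r=0$ gives $\kappa''(s)=\kappa''(\phi s)$, and iteration shows that $\kappa''$ is constant. This is Weiss's case (i).

Now let $\Phi\sim\mathrm{Beta}(p,q)$ and $m_n=\mathbb E[\Phi^n]$. Since $V$ has unbounded support, it has monic orthogonal polynomials $P_n$ of all degrees. They satisfy

$$
P_{n+1}(v)=(v-\alpha_n)P_n(v)-\beta_nP_{n-1}(v),\qquad\beta_n>0\ \ (n\ge1). \tag{12}
$$

The transition operator $f\mapsto\mathbb E[f(\Phi v+Z)]$ maps $v^n$ to $m_nv^n$ plus terms of lower degree. By (1) it is self-adjoint, and so

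$$
\mathbb E[P_n(\Phi v+Z)]=m_nP_n(v). \tag{13}
$$

Equations (12) and (13) overdetermine the polynomials. To state what they imply, define $c$ and $d_2$ by

$$
g_1=qc,\qquad g_2=\tfrac12q(q+1)c^2+d_2. \tag{14}
$$

The following lemma is proved in the appendix.

**Lemma 3.** *For fixed $p$ and $q$, equations (12) and (13) express all $\alpha_n$ and $\beta_n$ as fixed polynomials in $(c,d_2)$. If $d_2=0$, then $c\ne0$. If $d_2\ne0$, then either $p=q=1$, or $p=1$, $q=2$ and $c=0$.*

The moments of $V$ are polynomials in the $\alpha_n$ and $\beta_n$. With (11), this shows that at most one reversible process corresponds to each $(p,q,c,d_2)$. We can now match the possibilities with the table.

- If $d_2=0$, the process is case (ii) with $\sigma=c$.
- If $(p,q,c)=(1,2,0)$, then $d_2=g_2>0$, and the process is case (iv) with $\sigma^2=3d_2$.
- If $p=q=1$ and $d_2>0$, the process is case (iii), for which $c=\sigma\tan\vartheta$ and $d_2=2\sigma^2/3$.

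There remains $p=q=1$ with $d_2<0$. For $d_2>0$ we have just found

$$
\psi(s)=\left(\cos\sigma s-\frac c\sigma\sin\sigma s\right)^{-2},\qquad\sigma^2=\tfrac32d_2.
$$

The Taylor coefficients of both sides are polynomials in $(c,d_2)$. The formula would therefore also hold for a reversible process with $d_2<0$, with $\sigma=\mathrm i\tau$ and $\tau>0$. Analytic continuation along the imaginary axis then gives $\psi(\mathrm i\pi/\tau)=1$, so $V$ is supported on a lattice. But $\Phi_1$ is uniform, so $V_1$ has a conditional density whenever $V_0\ne0$. This contradiction completes the proof of Theorem 1. ∎

## 5. Dependent coefficients and observable consequences

### 5.1. Tails and the fluctuation-dissipation relation

The coefficients obtained from a Langevin equation are usually dependent. Reversibility remains restrictive in that case.

**Theorem 2.** *Assume (A) and (8), allow any dependence between $\Phi$ and $Z$, and suppose that the process is reversible.*

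*(a) There is $\varepsilon>0$ with $\mathbb E[\mathrm e^{\varepsilon|V|}]<\infty$.*

*(b) If (3) holds with $\Theta$ bounded, there is $T\in(0,\infty)$ such that $\Theta^2\le T(1-\Phi^2)$ almost surely and $\mathbb P(|V|>v)\le2\mathrm e^{-v^2/(2T)}$ for $v>0$. For every $u$ in the support of $\Phi$, the point $(u,T(1-u^2))$ lies in the support of $(\Phi,\Theta^2)$.*

*(c) If (3) holds with $\Theta=h(\Phi)$ and $h$ continuous on $[0,1]$, then the fluctuation-dissipation relation (5) holds.*

*Proof.* Part (a) is contained in Lemma 1.

For (b), note that $V$ is a non-degenerate Gaussian mixture and hence unbounded above. Let $T\in(0,\infty]$ be the essential supremum of $S_1^2$. Under $\mathbb P_s$ the law of the medium is reweighted by $\mathrm e^{s^2S_1^2/2}/\psi(s)$. Given the medium, $V_0$ and $Z_1$ are independent Gaussian variables with unchanged variances and with means $s\Phi_1S_0^2$ and $s\Theta_1^2$.

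As $s\uparrow R$ we have $S_1^2\to T$ in probability. For $R=\infty$ this follows from the form of the weight. For $R<\infty$ we must have $T=\infty$, and it follows from $\psi(s)\to\infty$. In either case $sS_1\to\infty$, and so $V_1/(sS_1^2)\to1$.

If $T=\infty$, the boundedness of $\Theta$ gives $Z_1/V_1\to0$, that is, $\Phi_1U\to1$. Since $0\le\Phi_1\le1$, this contradicts (8) and (9). Thus $T<\infty$, which gives the tail bound.

Because $S_0$ is independent of $(\Phi_1,\Theta_1)$, equation (4) now gives $\Delta:=T(1-\Phi_1^2)-\Theta_1^2\ge0$. Both terms on the right of

$$
T-S_1^2=\Phi_1^2(T-S_0^2)+\Delta
$$

are non-negative, so both tend to zero in $\mathbb P_s$-probability. It follows that $U=\Phi_1S_0^2/T+o(1)=\Phi_1+o(1)$. By (9), the pair $(\Phi_1,\Delta)$ converges in law to $(\Phi,0)$. Each $\mathbb P_s$ is equivalent to $\mathbb P$, so the limit is carried by the original support of $(\Phi_1,\Delta)$. This proves (b).

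In (c) the support of $(\Phi,\Theta^2)$ lies on the graph of $h^2$, so the last assertion of (b) gives (5). ∎

Part (a) excludes power-law velocity tails, and also stretched tails $\exp(-|v|^\delta)$ with $\delta<1$. It needs no moment assumption on the noise. By (7), exponential tails are attained.

The theorem also applies to the main examples of [6]. The choice $\Theta=\sqrt\Phi$ is irreversible for every non-constant $\Phi$ satisfying (8), because $u=T(1-u^2)$ has only one positive root. In their Poisson trap model with background damping $\lambda>0$, the value $\Phi=\mathrm e^{-\lambda\Delta t}$ would force $T=1/(2\lambda)$. On $\{\Phi=0\}$, however, $\Theta^2\le(1-\mathrm e^{-2\lambda\Delta t})/(2\lambda)<T$. By (b), that model is irreversible as well.

### 5.2. A fourth-order statistic

Covariance and partial autocorrelation are unchanged by time reversal. A standard quantity that does detect it is the following [20]. Under (A) and (3), with finite fourth moments, expanding $V_1$ gives

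$$
\mathbb E[V_0V_1^3-V_0^3V_1]=3\,\mathbb E[\Phi\Theta^2]\,\mathbb E[V^2]-\mathbb E[\Phi-\Phi^3]\,\mathbb E[V^4]. \tag{15}
$$

For uniform $\Phi$ and $\Theta=\sqrt\Phi$, equation (4) gives $\mathbb E[V^2]=3/4$ and $\mathbb E[V^4]=85/32$, so (15) equals $11/128$. For the two processes (6) it vanishes. This fixes their excess kurtosis at $1$ for $q=1$ and at $4/7$ for $q=2$. Their autocorrelation at lag $j$ is $(q+1)^{-j}$.

### 5.3. Dissipation that the sampled velocity does not show

The processes (6) are realised by the Langevin equation if, on the $k$th sampling interval, we take

$$
\Lambda=-\frac{\ln\Phi_k}{\Delta t},\qquad D=2T_k\Lambda,\qquad T_k=\frac{\Theta_k^2}{1-\Phi_k^2}.
$$

The particle then meets a succession of baths with different temperatures $T_k$. The mean entropy it passes to them per step is

$$
\mathbb E\left[\frac{V_{k-1}^2-V_k^2}{2T_k}\right]=\frac{\mathbb E[\Theta^2]\,\mathbb E[\Theta^{-2}]\,\mathbb E[(1-\Phi^2)^2]-(\mathbb E[1-\Phi^2])^2}{2\,\mathbb E[1-\Phi^2]}.
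$$

This is strictly positive by Jensen's inequality. The system is out of equilibrium, yet no statistic of the sampled velocity distinguishes the two directions of time.

One may also apply the updates (2) at the jump times of a Poisson process of rate $\rho$. The velocity is then reversible in continuous time and has the PDF (7). Its covariance is $\mathbb E[V^2]\mathrm e^{-\gamma|t|}$ with $\gamma=\rho q/(q+1)$. The MSD is therefore $2\mathbb E[V^2](\gamma t-1+\mathrm e^{-\gamma t})/\gamma^2$, which is linear at long times.

## 6. Discussion

For a constant coefficient, reversibility of an autoregression forces Gaussianity. Theorem 1 gives the corresponding result for an i.i.d. coefficient in $[0,1]$ that is independent of the noise. The behaviour at large velocities forces a non-constant coefficient to be beta distributed, and the orthogonal polynomials then leave only three non-Gaussian families. For conditionally Gaussian noise, the exponential tails of the two surviving non-Gaussian processes follow from reversibility and are not put in through an assumed law of the diffusivity. These statements concern the velocity, and we have not classified displacement PDFs.

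The bound $\Phi\le1$ cannot be dropped from Theorem 1 or Theorem 2(a). Take $Z=1$ and let $\Phi$ have a PDF proportional to $u^{p-1}(1+u)^{-r}$ on $(0,\infty)$, with $r>2p>0$. This is a recursion of the type solved by Chamayou and Letac [21]. Its stationary two-point PDF is proportional to $[(v-1)(w-1)]^{p-1}(v+w-1)^{-r}$ on $v,w>1$, which is symmetric and has power-law tails. Condition (8) is also needed in Theorem 2(a), since a chain that either keeps its value or draws a fresh one is reversible for any marginal law.

For dependent coefficients Theorem 2 gives necessary conditions only. In particular, we do not know whether stretched Gaussian velocity tails with $1<\delta<2$ are compatible with (A), (3), (8) and detailed balance.

## Appendix. Compatibility of the two equations for $P_n$

Here we prove Lemma 3. Write $x^{\underline k}=x(x-1)\cdots(x-k+1)$ and

$$
P_n(v)=\sum_{k=0}^ne_k(n)\,n^{\underline k}\,v^{n-k},\qquad e_0=1.
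$$

Averaging over $Z$ applies the operator $g(\mathrm d/\mathrm dv)$, and averaging over $\Phi$ then multiplies $v^{n-k}$ by $m_{n-k}$. So (13) is equivalent to

$$
e_k=-A_k\sum_{i<k}g_{k-i}e_i,\qquad A_k(n)=\frac{m_{n-k}}{m_{n-k}-m_n},\qquad 1\le k\le n. \tag{A.1}
$$

Define $(\mathcal D_kf)(n)=(n+1)f(n+1)-(n+1-k)f(n)$. The coefficient of $v^{n+1-k}$ in (12) gives

$$
\mathcal D_ke_k+\alpha_ne_{k-1}(n)+\frac{\beta_n}{n}\,e_{k-2}(n-1)=0,\qquad n\ge k-1, \tag{A.2}
$$

where the last term is absent for $k=1$.

Introduce

$$
x=n+p+q-1,\qquad y=2x-q-1,\qquad Q(y)=y^2+q^2-5,
$$

$$
C=3x^2-3(q+2)x+(q+1)(q+2)=\tfrac14\left[3(y-1)^2+q^2-4\right].
$$

Increasing $n$ by one increases $x$ by one and $y$ by two. For the beta law $m_n/m_{n-k}=(x-q)^{\underline k}/x^{\underline k}$, and hence

$$
A_1=\frac xq,\qquad A_2=\frac{x^{\underline2}}{qy},\qquad A_3=\frac{x^{\underline3}}{qC},\qquad A_4=\frac{2x^{\underline4}}{q(y-2)Q(y-2)}.
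$$

The relations below are between rational functions of $n$. They hold for all large integers, and therefore identically.

**Orders one and two.** By (14) and (A.1), $e_1=-cx$ and $g_2+g_1e_1=d_2-qc^2y/2$. Thus

$$
e_2=\tfrac12c^2x^{\underline2}-d_2A_2.
$$

Equation (A.2) with $k=1,2$ gives

$$
\alpha_n=c(n+x+1),\qquad\frac{\beta_n}n=c^2x+d_2\,\mathcal D_2A_2. \tag{A.3}
$$

Since $\beta_1>0$, this proves the first two assertions of the lemma. From now on $d_2\ne0$.

**Order three.** Define $d_3$ by

$$
g_3=\tfrac16q(q+1)(q+2)c^3+(q+2)cd_2+d_3.
$$

Then $g_3+g_2e_1+g_1e_2=qc^3C/6-cd_2C/y+d_3$, so

$$
e_3=-\tfrac16c^3x^{\underline3}+cd_2(x-2)A_2-d_3A_3.
$$

Insert this and (A.3) into (A.2) with $k=3$. The terms in $c^3$ cancel. Among the terms in $cd_2$, those containing $A_2(n+1)$ cancel, and $A_2(n)$ is multiplied by

$$
-(n-2)(x-2)-(n+x+1)+(n-1)(x-1)=-4.
$$

We are left with

$$
4cd_2A_2+d_3\,\mathcal D_3A_3=0. \tag{A.4}
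$$

Suppose $c\ne0$. If $q\ne1$, then $A_2$ has a pole at $y=0$. But $C=(q^2-1)/4\ne0$ at both $y=0$ and $y=2$, so $\mathcal D_3A_3$ has no pole at $y=0$. This contradicts (A.4).

Hence $q=1$, so that $A_k=x/k$ and $x=n+p$. Equation (A.4) becomes

$$
(2cd_2+d_3)(n+p)+\tfrac13d_3(n+1)=0.
$$

As $cd_2\ne0$, this forces $p=1$.

**Order four.** Suppose instead that $c=0$. Then $d_2=g_2>0$, and we rescale so that $g_2=1$. Now $\alpha_n=e_1=0$, $e_2=-A_2$ and $e_4=A_4(A_2-g_4)$. Put $d_4=g_4-\frac12-\frac1q$. From the identity

$$
A_2-\frac12-\frac1q=\frac{Q(y-2)}{4qy}
$$

we obtain

$$
e_4=\frac{x^{\underline4}}{2q^2y(y-2)}-d_4A_4.
$$

Equation (A.2) with $k=4$ reads $\mathcal D_4e_4=A_2(n-1)\,\mathcal D_2A_2$. Divide it by $x^{\underline3}/q^2$ and write $N_j=(n+j)(x+j)$. The result is

$$
\frac{N_1}{2y(y+2)}-\frac{N_{-3}}{2y(y-2)}-2qd_4\left[\frac{N_1}{yQ(y)}-\frac{N_{-3}}{(y-2)Q(y-2)}\right]=\frac{N_1}{y^2-4}-\frac{N_{-1}}{y(y-2)}.
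$$

Since $N_1-2N_{-1}+N_{-3}=8$, this reduces to the polynomial identity

$$
qd_4\left[N_1(y-2)Q(y-2)-N_{-3}\,y\,Q(y)\right]=-2Q(y)Q(y-2). \tag{A.5}
$$

In particular $d_4\ne0$, and the quadratic $Q(y-2)$ divides $(n-3)(x-3)\,y\,Q(y)$. It cannot divide the linear factor $n-3$, so it shares a root with one of the other three factors.

- A common root with $x-3$ requires $Q(3-q)=2(q-1)(q-2)=0$.
- A common root with $y$ requires $Q(-2)=q^2-1=0$.
- A common root with $Q(y)$ must be $y=1$, and requires $q^2-4=0$.

Therefore $q\in\{1,2\}$.

Finally, evaluate (A.5) at $n=-p$, where $x=q-1$, $y=q-3$ and $Q(y)=0$. This gives

$$
q^2d_4\,(1-p)(q-5)\,Q(q-5)=0.
$$

Since $Q(q-5)$ equals 12 for $q=1$ and 8 for $q=2$, we conclude that $p=1$. ∎
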